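# Concave envelopes beyond supermodularity: a dichotomy for minor-closed classes of sign patterns

Claude

*Autonomous unpublished manuscript*

## Abstract

If a function is concave-extendable from the vertices of a box and is supermodular after switching some variables, then its concave envelope is easy to compute. The second condition concerns only the signs of the mixed second differences, which form a signed graph. We determine which minor-closed classes of signed graphs make the envelope tractable. Suppose that the class omits some planar signed graph. Then, given a sign pattern in the class and a value oracle, the function can be maximized over the vertices in polynomial time. If it is concave-extendable, its envelope can also be evaluated and separated in polynomial time. The degree of the polynomial depends on the class. For every other minor-closed class, both problems are NP-hard, already for quadratic functions. As a consequence, the maximum weight stable set problem is polynomially solvable on graphs that exclude a fixed planar graph as an odd minor.

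## 1 Introduction and Motivation

Global optimization solvers bound a nonlinear function over a box by concave overestimators, of which the concave envelope is the tightest. Many functions, including all convex and all multilinear ones, are *concave-extendable*: their values at the vertices of the box determine the envelope. Even then, the envelope is NP-hard to compute. Tawarmalani, Richard and Xiong [22] showed that one property accounts for many of the known formulas. If a concave-extendable function is supermodular, its envelope interpolates it over Kuhn's triangulation. A reflected triangulation serves when the function becomes supermodular after some variables are switched.

Supermodularity after switching is a condition on signs alone. Join two variables by a positive edge if their mixed second difference is somewhere positive, and by a negative edge if it is somewhere negative. The condition says that no cycle has an odd number of negative edges. For a smooth function, a valid graph can be read off interval bounds on the Hessian, and it then remains valid on every sub-box. It is natural to ask which other sign patterns make the envelope tractable.

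Several partial answers are known. Bounded treewidth suffices whatever the signs are [3]. Wu, He and Tawarmalani [25] give a strongly polynomial separation algorithm when fixing one variable restores supermodularity. The largest tractable patterns have been found for the stable set problem, which corresponds to quadratic functions with negative edges. Conforti et al. [2] solve it on graphs of bounded genus with a bounded number of disjoint odd cycles, and Fiorini et al. [7] remove the assumption on the genus. Jaffke et al. [13] and Choi et al. [1] allow tree-like gluings of nearly bipartite pieces and of pieces with few disjoint odd cycles, respectively. Each of these patterns excludes some planar signed graph as a minor.

In this paper, we show that this exclusion is all that is needed. For every planar signed graph $H$, we give a polynomial-time algorithm that takes a sign pattern with no $H$ minor, and a value oracle for a function with that pattern, and maximizes the function over the vertices. This yields the envelope of every such function that is concave-extendable. The function need not be quadratic or of bounded degree. The problem is NP-hard on planar patterns, so, unless P = NP, this classifies all minor-closed classes (Theorem 4.7). Supermodularity after switching is the case where $H$ consists of two parallel edges of opposite signs. To our knowledge, the result is new even for stable sets. The degree of the polynomial depends on $H$, and we make no claim of practical efficiency.

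In Section 2, we show how sign patterns behave when variables are eliminated. In Section 3, we treat sums of terms on the triangles of a surface, where most terms are supermodular after a switching that depends on the triangle. We apply the envelope formula of [22] to each triangle and turn the problem into one about cheapest curves. This section builds on three earlier ideas:

- persistency, as developed in [12, 15];
- the passage to integer potentials and dual curves subject to homology constraints, from [2, 7];
- dynamic programming along a decomposition that depends on the unknown optimum, as in [14].

In Section 4, we use published structure theorems for graph minors to reduce the general case to that of Section 3. We conclude in Section 5.

## 2 Preliminaries

In this section, we fix the model of computation and develop two tools for eliminating variables. We scale the box to $[-1,1]^n$, so that switching a variable changes its sign.

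The function $f$ takes integer values on $\{-1,1\}^n$. It is given by an oracle and a bound $\beta\ge|f|$. To *compute the envelope* at a rational point $x$ is to find an affine function that overestimates $f$ at all vertices and is as small as possible at $x$. When $f$ is concave-extendable, this gives the value of its concave envelope at $x$ and a supporting inequality. By Corollary 2.9 in [22], it suffices to be able to maximize $f$ plus any rational linear function over the vertices.

Polynomial time means polynomial in $n$, $\log\beta$ and the size of $x$. A quantity is *bounded* if it is at most a constant that depends only on the parameters declared fixed.

**Definition 2.1.** *A signed graph is a loopless graph whose edges have signs $\pm1$, with at most one edge of each sign between two vertices. A pair joined by both edges is doubled, and counts as a cycle of length two. The sign of a path or cycle is the product of the signs of its edges. Switching a vertex reverses the signs of the edges at it. A minor is obtained by switching, deleting vertices or edges, and contracting positive edges, where loops and repeated edges of the same sign are discarded.*

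A signed graph is *balanced* if it has no negative cycle or, equivalently, if switching can make all its edges positive. Notions that do not involve signs, such as planarity, genus, cliques and tree decompositions, refer to the underlying simple graph. We write $N(K)$ for the set of vertices outside $K$ with a neighbor in $K$.

Let $\Gamma_k$ be the $k\times k$ grid, and let $\Gamma_k^{\pm}$ be this grid with every edge doubled. Every planar graph is a minor of a grid [18], so every planar signed graph is a minor of some $\Gamma_k^\pm$. For a vertex set $R$, an *$R$-rooted $j$-grid* is an unsigned $\Gamma_j$ minor in which every branch set meets $R$.

A variable is *binary* if its domain is $\{-1,1\}$. Our proofs also use *wide* variables, which have arbitrary domains of bounded size.

**Definition 2.2.** *A function $F$ with one variable for each vertex of a signed graph $G$ conforms to $G$ if the following hold for all distinct $u,v$ and all values of the other variables.*

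1. *If $u$ and $v$ are nonadjacent, then $F$ is the sum of a function of $x_u$ and a function of $x_v$.*
2. *If $u$ and $v$ are joined by exactly one edge, of sign $\sigma$, then both variables are binary and $\sigma\,\partial_{uv}F\ge0$, where $\partial_{uv}F=\sum_{x_u,x_v\in\{-1,1\}}x_ux_vF$.*

Conformity survives adding univariate terms. It also survives fixing variables, whose vertices are then deleted. To *pin* a variable is to force its value by a large univariate penalty, without deleting its vertex.

Choose a default value for each variable, and let $x^S$ be $x$ with all variables outside $S$ reset to their defaults. Möbius inversion gives

$$F(x)=\sum_Q F_Q(x_Q),\qquad F_Q(x_Q)=\sum_{S\subseteq Q}(-1)^{|Q\setminus S|}F(x^S). \tag{1}$$

The term $F_Q$ vanishes when some variable in $Q$ has its default value. If $F$ conforms to $G$, then $F_Q$ is identically zero unless $Q$ is a clique.

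For a vertex set $B$, a *$B$-path* is a path with distinct ends in $B$ and no other vertex in $B$. The *projection* $G\langle B\rangle$ is the signed graph on $B$ that has an edge $uv$ of sign $\sigma$ whenever some $B$-path from $u$ to $v$ has sign $\sigma$. We write $F\langle B\rangle$ for the function obtained by maximizing $F$ over the variables outside $B$.

**Lemma 2.3.** *If $F$ conforms to $G$, then $F\langle B\rangle$ conforms to $G\langle B\rangle$. The graph $G\langle B\rangle$ can be computed in polynomial time.*

*Proof.* Let $u,v\in B$, and fix and delete the other variables of $B$. If $u$ and $v$ now lie in different components, condition 1 follows from (1). Otherwise, let $\sigma$ be the sign of some path between them. Add an edge $uv$ of sign $\sigma$ if there is none, which does not change the set of signs of $u$–$v$ paths. Let $P$ be the block containing this edge.

If $P$ has a negative cycle, then two disjoint paths join $u$ and $v$ to it. Going around the cycle in either direction gives $u$–$v$ paths of both signs. The pair is doubled, and there is nothing to check.

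Otherwise, $P$ is balanced, its variables are binary, and every $u$–$v$ path has sign $\sigma$. Each component outside $P$ has at most one neighbor in $P$. By (1), maximizing over these components gives $F$ with their variables at the defaults, plus univariate terms. This function conforms to $P$, so it is supermodular after switching. Maximizing over some of the variables preserves supermodularity [24], which gives condition 2. The case distinction can be decided in polynomial time. □

A *task* is a triple $(G,F,B)$ in which $F$ conforms to $G$, and we are given $G$ and an oracle for $F\langle B\rangle$. To *solve* it is to compute $\max F$. For a set $Z\subseteq B$ of bounded size, we may enumerate the values of its variables. This gives a bounded number of tasks on $G-Z$, each with projection $G\langle B\rangle-Z$.

In a tree decomposition, the intersections of adjacent bags are the *adhesion sets*, and their largest size is the *adhesion*. The *torso* of a bag is the graph it induces, with each of its adhesion sets made into a clique. For a node $t$ of a rooted decomposition, $B_t$ is its bag and $S_t$ is the intersection with the parent bag, which is empty at the root. We write $U_t$ for the union of the bags at or below $t$, minus $S_t$.

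**Lemma 2.4.** *Given a tree decomposition of $G\langle B\rangle$ of bounded adhesion, the task $(G,F,B)$ reduces in polynomial time to tasks $(G',F',B_t)$ in which $G'$ is an induced subgraph of $G$. As a simple graph, $G'\langle B_t\rangle$ contains the subgraph of $G\langle B\rangle$ induced by $B_t$ and is contained in the torso of $B_t$.*

*Proof.* Let $\Phi=F\langle B\rangle$. By Lemma 2.3 and (1),
$$\tau_t=\max_{x_{U_t}}\bigl(\Phi(x)-\Phi(x^{B\setminus U_t})\bigr)$$
depends only on $x_{S_t}$. We tabulate these functions from the leaves up. To find one value of $\tau_t$, fix the variables of $B\setminus(U_t\cup S_t)$ at their defaults and pin those of $S_t$. This defines $G'$ and $F'$.

The sets $U_s$, for the children $s$ of $t$, are pairwise nonadjacent in $G\langle B\rangle$. Hence $F'\langle B_t\rangle$ equals $\Phi(x^{B_t})+\sum_s\tau_s$ plus the pinning terms, and we can evaluate it. A $B_t$-path in $G'$ either is a $B$-path or has both ends in one set $S_s$. Every $B$-path with both ends in $B_t$ survives in $G'$. This proves the statement about the projection. □

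## 3 Functions that are locally supermodular on a surface

In this section, we consider functions that can be made supermodular on most triangles of a surface, although the switchings need not agree globally. Surfaces are closed and connected, and genus means Euler genus.

**Definition 3.1.** *A surface model consists of a simple graph $T$ on at least four vertices that triangulates a surface, and an explicitly given function $F=\sum_\Delta F_\Delta$ with one term for each triangular face $\Delta$. The triangles are classified as good or bad. Each edge of a good triangle carries one sign. Each good triangle $\Delta$ is a positive cycle with binary variables, and $F_\Delta$ conforms to it. We write $R$ for the set of vertices of bad triangles.*

The *table* of a vertex set $K$ is the function of $x_{N(K)}$ obtained by maximizing, over $x_K$, the sum of the terms of the triangles that meet $K$. We first solve the case where $R$ lies in a few clusters of small diameter, once some sets with known tables are contracted. We use the following fact.

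**Theorem 3.2** ([6]). *A graph of bounded genus and bounded diameter has bounded treewidth.*

**Proposition 3.3.** *Fix $g$ and $c$. Consider a surface model of genus at most $g$ and a set $W\supseteq R$. Let $W$ be partitioned into a nonempty set $X$ and connected sets $K_1,\dots,K_p$ with $N(K_i)\subseteq X$ and $|N(K_i)|\le c$. Assume that contracting every $K_i$ in $T[W]$ gives a graph with at most $c$ components, each of diameter at most $c$. Given the tables of the sets $K_i$, we can compute $\max F$ in polynomial time.*

*Proof.* Call a vertex *free* if it is outside $W$, and call a triangle *outer* if it has a free vertex. Outer triangles are good and meet no $K_i$. For each outer triangle $\Delta$, choose $\varepsilon^\Delta\in\{-1,1\}^\Delta$ such that every edge $uv$ of $\Delta$ has sign $\varepsilon^\Delta_u\varepsilon^\Delta_v$. Then $F_\Delta$ is supermodular in the variables $\varepsilon^\Delta_vx_v$. By Theorem 3.3 in [22], its concave envelope $\hat F_\Delta$ is affine on each region where these three variables have a fixed order.

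*Step 1: removing the linear terms of the free variables.* Let $L$ be the sum of $\hat F_\Delta$ over the outer triangles. Applying an odd nondecreasing function to every coordinate preserves each of the orders above. Hence $L$ is affine on the convex hull of a point and its images in the box under such functions.

Maximize $L$ by linear programming over the points of the box that vanish on $X$. A maximizer $d^*$ is the average, over $s\in(0,1)$, of the vectors with entries $\operatorname{sign}(d^*_v)\mathbf 1[|d^*_v|>s]$. One of these vectors, say $d$, is therefore also a maximizer.

Suppose that $L(d)>L(0)$. For a binary $x$, put $z=\operatorname{sign}(x+2d)$ and $d'=(x+2d-z)/2$. Both are odd nondecreasing functions of $(x+2d)/3$, and $d'$ vanishes on $X$. Thus
$$L(z)+2L(d')=3L\Bigl(\frac{x+2d}{3}\Bigr)\ge L(x)+2L(d)\ge L(x)+2L(d').$$
The point $z$ is $x$ overwritten by the nonzero entries of $d$. So we may substitute these entries into all terms without changing $\max F$. We keep the affected vertices in $T$, as variables on which no term depends. Since $L(d)\ne L(0)$, at least one new variable of this kind is created. After at most $|V(T)|$ repetitions, the origin is a maximizer.

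The optimality conditions at the origin now give affine functions $m_\Delta\ge\hat F_\Delta$, tight at $0$, whose sum does not depend on the free variables. They can be found by linear programming. The function $\hat F_\Delta$ is affine on the segment from $-\varepsilon^\Delta$ to $\varepsilon^\Delta$, so $m_\Delta$ is tight at both ends. View $\psi_\Delta=m_\Delta-F_\Delta$ as a function of the set $\{v:\varepsilon^\Delta_vx_v=1\}$. It is nonnegative and submodular, and $\psi_\Delta(\emptyset)=\psi_\Delta(\Delta)=0$. It remains to maximize

$$M(x_X)-\sum_{\Delta\text{ outer}}\psi_\Delta\bigl(\{v:\varepsilon_v^\Delta x_v=1\}\bigr), \tag{2}$$

where $M$ collects $\sum_\Delta m_\Delta$, the tables, and the terms of the triangles contained in $X$.

*Step 2: an exact relaxation.* Order the ends of each edge $e=uv$ of an outer triangle. If $\sigma$ is its sign, put $\delta_e(x)=(x_u-\sigma x_v)/2$.

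An *arc* is a pair $(\Delta,S)$ with $\Delta$ outer and $\emptyset\ne S\subsetneq\Delta$. We picture it as a piece of curve that separates $S$ from the rest of $\Delta$. Its *loss* is $\psi_\Delta(S)$. Its *flux* through an edge $e=uv$ of $\Delta$ is $\varepsilon^\Delta_u(\mathbf 1_S(u)-\mathbf 1_S(v))$, which is nonzero for exactly two edges.

Consider an assignment $x_X$ and a multiset of arcs. Let $y^\Delta_e$ be the total flux through $e$ of the arcs in $\Delta$. We impose two local conditions.

(a) If $e$ has a free end, then $y_e^\Delta$ has the same value $y_e$ for both triangles at $e$.

(b) If $e$ is an edge of an outer triangle $\Delta$ with both ends in $X$, then $y^\Delta_e=\delta_e(x)$.

To state the global condition, choose a forest that spans $X$ and the free vertices and has exactly one vertex of $X$ in each tree. Extend $x_X$ to the free vertices by requiring $\delta_e(x)=y_e$ on the edges of the forest. The resulting values are odd integers.

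Let $D$ be the graph on the outer triangles whose edges are dual to the non-forest edges with a free end. Choose a maximal forest in $D$, and let $E^*$ be the set of remaining edges. The global condition is:

(c) $\delta_e(x)=y_e$ for all $e\in E^*$.

We claim that $|E^*|\le g+c$. Adding a maximal forest of $T[W]$ to the first forest gives a spanning forest of $T$ with $c'\le c$ trees. A forest does not separate the surface, so the duals of all other edges of $T$ form a connected graph. By Euler's formula, its cycle space has dimension $g+c'-1$. This graph contains $D$, which proves the claim.

The *value* of a pair satisfying (a)–(c) is $M(x_X)$ minus the total loss. An assignment in (2) gives such a pair with the same value: in each outer triangle, take the arc $\{v:\varepsilon^\Delta_vx_v=1\}$, unless this set is $\emptyset$ or $\Delta$.

Conversely, consider any such pair. Let $n^\Delta_v$ count the arcs of $\Delta$ whose set contains $v$. For $e=uv$, the equation $\delta_e(x)=y_e^\Delta$ says that
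$$\varepsilon^\Delta_ux_u-2n^\Delta_u=\varepsilon^\Delta_vx_v-2n^\Delta_v. \tag{3}$$
If (3) holds on two edges of a triangle, then it holds on the third. By construction, (b) and (c), it holds on all edges except possibly those dual to the forest in $D$. Removing the leaves of that forest one at a time and using (a), we find that it holds on all edges.

Now replace each free value by its sign. By (3), the set $\{v:\varepsilon^\Delta_vx_v>0\}$ is $\emptyset$, $\Delta$, or a level set $\{v:n_v^\Delta\ge i\}$. Replacing two sets by their union and intersection does not increase the sum of a submodular function. So the total loss in $\Delta$ is at least $\sum_{i\ge1}\psi_\Delta(\{v:n^\Delta_v\ge i\})$. Since $\psi_\Delta\ge0$, the rounded assignment has at least the value of the pair. Thus the relaxation is exact.

The equations (c) are linear in $x_X$ and in the multiplicities of the arcs. After multiplication by two, their coefficients are bounded integers. We can therefore give each arc, and each value of each variable in $X$, a *label* in $\mathbb Z^{E^*}$ with bounded entries, so that (c) says that the labels sum to zero.

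*Step 3: dynamic programming.* A *tile* is either a triangle that meets $X$ and no $K_i$, or the set of all triangles that meet one $K_i$. The remaining triangles have only free vertices, and we call them *deep*. A *port* is an edge between a tile and a deep triangle. Each tile has at most one port.

Let $J$ be the multigraph obtained from the dual of $T$ by contracting each tile and deleting loops and deep triangles. Its degrees are bounded, because an edge that leaves the tile of $K_i$ has both ends in $N(K_i)$. The tiles at a vertex of $X$ are connected through the edges at that vertex. It follows that $J$ has at most $c$ components.

A *state* of a tile assigns values to its vertices in $X$. For an outer triangle, it also selects at most one arc, subject to (b). Two states *agree* on a common edge if they give the same values to its ends in $X$ and, when it has a free end, the same flux. We charge each term of $M$, and the label of each variable, to one tile that contains its variables.

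A *strand* is a sequence of arcs in deep triangles, each entered through one of its two edges of nonzero flux and left through the other. Consecutive arcs must lie on opposite sides of the edge between them and have equal flux through it. A strand is either cyclic or runs between two ports. Strands may overlap themselves and each other.

Let $\nu$ be the number of triangles. A collection of at most $\nu$ arcs has only polynomially many possible total labels. Shortest-path computations that record the label and the length therefore give:

- the least loss of a strand with at most $\nu$ arcs and prescribed ports, end fluxes and label;
- the least loss of a family of cyclic strands with at most $\nu$ arcs in all and a prescribed total label.

A *configuration* consists of agreeing states for all tiles, strands that pair up the ports of nonzero flux and match their fluxes, and a family of cyclic strands. Its total label must be zero. Every configuration satisfies (a)–(c), so its value is at most $\max F$. An optimal assignment gives a configuration of value $\max F$ with at most one arc per triangle. Let $J^*$ be $J$ together with one edge for each pair of ports matched in this configuration.

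We claim that $J^*$ has bounded treewidth. Add the vertices of $X$ to $J^*$, joining each to its tiles. The strands of the optimal configuration are disjoint paths in the dual of $T$. So the enlarged graph is a minor of the dual of $T$ with a vertex inserted in every face, and it has genus at most $g$. By the assumption on $T[W]$, it is covered by at most $c$ subgraphs of diameter at most $2c+2$. Theorem 3.2 applies to each of its components.

The graph $J^*$ also has bounded degree. Hence its tiles can be split recursively into two parts, down to single tiles, so that at most a bounded number $w$ of edges of $J^*$ leave each part. To see this, take a binary tree decomposition and attach each tile as a new leaf at a bag containing it. Every edge that leaves the set of tiles below a node has an end in that node's bag.

We do not know $J^*$, but we can list all sets $Y$ of tiles that are left by at most $w$ edges of $J$. There are polynomially many, because deleting $w$ edges from $J$ leaves at most $c+w$ components. For each $Y$, we store the best value found for a partial configuration on $Y$, for every choice of:

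- the values and fluxes on the edges of $J$ that leave $Y$;
- the at most $w$ ports that remain to be paired, with their fluxes;
- the total label, within a box of side $O(\nu)$.

Entries for single tiles come from their states. Entries for larger sets come from trying every split into two listed sets, checking agreement across the split, and pairing some of the remaining ports by cheapest strands. At the end, we add a cheapest family of cyclic strands that cancels the label.

This takes polynomial time, and every result is the value of a configuration. Following the recursive splitting of $J^*$ shows that the best result is at least $\max F$. □

We next show that the clusters required by Proposition 3.3 exist, piece by piece, whenever there is no large $R$-rooted grid. This requires some terminology from [19].

A *separation* of order $s$ is a pair of edge-disjoint subgraphs that cover the graph and share $s$ vertices. A *tangle* of order $\theta$ designates a *small* side of each separation of order less than $\theta$. No three small sides may cover the graph, and no small side may contain all the vertices.

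A *noose* is a simple closed curve that meets an embedded graph only in vertices, and its length is the number of these vertices. The *representativity* is the least length of a noncontractible noose, and is infinite on the sphere. A tangle is *respectful* if each noose of length less than $\theta$ bounds a disc whose contents form the small side. We call this disc small. On the sphere, every tangle is respectful.

Two faces are *close* if the vertex–face incidence graph has a closed walk of length less than $2\theta$ such that each of the two faces is on the walk or in the small disc of a cycle formed by its edges.

**Theorem 3.4** ((3.2) in [19]). *For every surface and every $m$, the following holds for all sufficiently large $\theta$. Consider a cellularly embedded 2-connected graph with a respectful tangle of order $\theta$. Choose at most $m$ faces, no two of them close, and one or two terminal vertices on each. If a partition of the terminals can be realized by disjoint trees drawn in the surface outside these faces, then it can be realized by disjoint trees in the graph.*

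The theorem in [19] allows more terminals on a face if they are free with respect to the tangle. This condition is automatic for two terminals in a 2-connected graph.

A vertex set $Y$ is *$(q,s)$-unbreakable* if every separation of order at most $s$ has a side with at most $q$ vertices of $Y$.

**Lemma 3.5.** *For all $g$ and $j$ there is $\theta\ge4$ such that, for each $q$, the following holds for some $r$. Consider a surface model of genus at most $g$ and representativity at least $\theta$, with no $R$-rooted $j$-grid. Let $Y$ be $(q,2\theta)$-unbreakable in $T$. Then there are at most $r$ vertices, called centers, such that every vertex of $R$ is joined to a center by a path with at most $r$ vertices of $Y$.*

*Proof.* Choose $\theta$ large enough for Theorem 3.4 with $m=3j^2$ and all surfaces of genus at most $g$. If $|Y|\le4q$, any single center suffices. Otherwise, the sides with at most $q$ vertices of $Y$ define a tangle of order $\theta$.

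Suppose that this tangle is not respectful. Push a violating noose onto edges of the triangulation. We obtain a cycle $C$ of length less than $\theta$ that bounds a disc, with at most $q$ vertices of $Y$ outside the open disc. One center on $C$ serves all the vertices of $R$ outside the open disc.

In this case, we restrict the graph, $R$ and $Y$ to the closed disc, and regard the graph as drawn on the sphere. More than $3q$ vertices of $Y$ remain. They form a $(q,\theta)$-unbreakable set, since any separation extends to $T$ after $C$ is added to both sides. So they define a tangle in the same way, and this tangle is respectful.

In either case, we have a 2-connected graph with a respectful tangle, all of whose faces have length less than $\theta$. Choose a maximal family of faces incident with $R$, no two of them close.

Suppose that the family has at least $3j^2$ members. Assign distinct members to the vertices and edges of $\Gamma_j$. On the face of a grid vertex, choose one terminal in $R$. On the face of a grid edge, choose two adjacent terminals, one for each end. Group the terminals by grid vertex. This partition can be realized by disjoint trees in the surface: draw the grid with small discs in the corresponding places, and map these discs onto the faces by a homeomorphism. Theorem 3.4 then gives an $R$-rooted $j$-grid, a contradiction.

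So the family has fewer than $3j^2$ members, and we place a center on each. Every vertex of $R$ lies on a face that is a member or is close to one. In the second case, the boundaries of the faces on the certifying walk form a connected subgraph with fewer than $\theta^2$ vertices. A vertex in a small disc reaches the walk by a path in that disc, which has at most $q$ vertices of $Y$. In both cases, a path with at most $\theta^2+2q$ vertices of $Y$ leads to a center. □

**Theorem 3.6.** *Fix $g$ and $j$, and let $\theta$ be as in Lemma 3.5. For surface models of genus at most $g$ and representativity at least $\theta$ that have no $R$-rooted $j$-grid, $\max F$ can be computed in polynomial time.*

*Proof.* For fixed $s$, Cygan et al. [4] compute in polynomial time a tree decomposition of any graph with adhesion at most $s$ and $((s+1)^5,s)$-unbreakable bags. Apply this to $T$ with $s=2\theta$, and discard empty bags. From the leaves up, we compute the table of every component $K$ of every graph $T[U_t]$. The table at the root is $\max F$.

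To compute an entry, replace the terms of the triangles that miss $K$ by zero, and pin the variables of $N(K)\subseteq S_t$. Every component of $T-B_t$ has at most $2\theta$ neighbors. Apart from the pinning terms, its table is either zero or was computed at a child of $t$.

Contract each of these components. By Lemma 3.5 with $Y=B_t$, the image of $R$ is covered by at most $r$ balls of radius $2r$. Find such a nonempty family of balls by enumeration. For each contracted vertex in their union, add its neighbors. Let $W$ be the preimage of the resulting set in $T$, and put $X=W\cap B_t$. Proposition 3.3 applies with a bounded $c$, where the sets $K_i$ are the components of $T-B_t$ contained in $W$. □

## 4 Sign patterns that exclude a planar minor

In this section, we solve tasks $(G,F,B)$ in which $G$ has no $\Gamma_k^\pm$ minor. We treat projections of bounded genus first, then projections that exclude a clique minor, and finally the general case. A projection need not be a minor of $G$, so we always look for the excluded grid in $G$ itself.

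We begin by constructing a surface model. Suppose that $P=G\langle B\rangle$ is connected, has at least five vertices, and has no clique whose deletion disconnects it. Suppose also that $P$ is embedded with representativity at least four.

Since $P$ is 2-connected, its faces are discs bounded by cycles [17]. Each 3-cycle is contractible and does not disconnect $P$, so it bounds a face. There is no $K_4$, because its four faces would make up the whole surface.

Call a face *bad* if its boundary contains a doubled pair or is a negative cycle. Obtain $T$ from $P$ by inserting a vertex in each face of length at least four and joining it to the boundary. The new vertices carry binary variables on which nothing depends. A triangle of $T$ is bad if it lies in a bad face. In every other face, sign the new edges so that the triangles are positive.

Each clique of $P$ lies in a triangle of $T$, so (1) writes $F\langle B\rangle$ as a sum of terms $F_\Delta$. Let $uv$ be an edge of $P$ with the single sign $\sigma$, lying in the triangles $uvw$ and $uvw'$. By Lemma 2.3,
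$$\sigma\,\partial_{uv}F_{uvw}+\sigma\,\partial_{uv}F_{uvw'}\ge0.$$
The two summands depend on the different variables $x_w$ and $x_{w'}$, so their minima have a nonnegative sum. Moving a multiple of $x_ux_v$ from one term to the other makes both summands nonnegative, and affects no other pair. Doing this for all such edges gives a surface model for $F\langle B\rangle$. Its representativity is at least that of $P$.

To bound its rooted grids, we use the following form of the contraction theorem of Fomin, Golovach and Thilikos.

**Theorem 4.1** ([8]). *For all $g$ and $\ell$, every connected graph of genus at most $g$ and sufficiently large treewidth has a partition into connected parts indexed by $\{1,\dots,\ell\}^2$ with two properties. Parts whose indices are adjacent in $\Gamma_\ell$ are adjacent. The indices of adjacent parts differ by at most one in each coordinate, unless both are on the border of the grid.*

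**Lemma 4.2.** *For all $g$ and $k$ there is $j$ such that, if $G$ has no $\Gamma^\pm_k$ minor and the surface has genus at most $g$, then the model constructed above has no $R$-rooted $j$-grid.*

*Proof.* Let $G'$ be the union of all $B$-paths in $G$. We first show that $G'-p$ is connected for every vertex $p$. Every other vertex reaches $B\setminus\{p\}$ along a $B$-path without using $p$, so it suffices to connect the vertices of $B\setminus\{p\}$.

If $p\in B$, this follows from the 2-connectivity of $P$. Otherwise, $p$ lies in a component of $G-B$ whose neighborhood $Q$ is a clique of $P$. The graph $P-Q$ is nonempty and connected. Each $u\in Q$ has a neighbor in it, since otherwise $Q\setminus\{u\}$ would disconnect $P$. So the edges of $P$ that are not inside $Q$ connect $B$, and their $B$-paths avoid $p$.

Now suppose that $T$ has an $R$-rooted $j$-grid with $j$ large. Extend its branch sets to a partition of $T$ into connected sets, contract them, and apply Theorem 4.1 with $\ell=200(k+1)$. This partitions $T$ into parts as in that theorem, each of which meets $R$.

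The *position* of a vertex of $T$ is the index of its part. Give all vertices of $G'$ in a component of $G-B$ the position of one neighbor of that component. We measure distances between positions in the maximum norm, and all positions used below are far from the border. There, vertices adjacent in $T$ or in $G'$ have positions at distance at most one.

For a position $z$, consider the faces of $P$ whose closures contain a vertex of part $z$. Let $L_z$ be the union of all $B$-paths whose two ends lie on the boundaries of these faces. The graphs $L_z$ have the following properties.

- $L_z$ is connected and contains every vertex of $B$ with position $z$.
- All its vertices have positions within distance 3 of $z$.
- It meets $L_{z'}$ whenever $z$ and $z'$ are adjacent in $\Gamma_\ell$.
- It contains a negative cycle. Indeed, one of the faces is bad, so $L_z$ contains a negative closed walk.

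For a vertex $v$ of $\Gamma_k$, let $C_v$ be the union of the graphs $L_z$ along the horizontal and vertical segments of half-length 60 centered at $200v$. These graphs are connected and pairwise disjoint.

For an edge $e=vw$ of $\Gamma_k$, put $z_e=100(v+w)$ and choose a negative cycle $Z_e$ in $L_{z_e}$. Let $G_e$ be the subgraph of $G'$ induced by the positions within distance 45 of $z_e$. The graphs $G_e$ are pairwise disjoint, and $G_e$ meets $C_u$ only for $u\in\{v,w\}$. The segments of $v$ and $w$ end at distance 40 from $z_e$, so $Z_e$ meets neither $C_v$ nor $C_w$.

We claim that $G_e$ contains two disjoint paths from $Z_e$, one to $C_v$ and one to $C_w$. Contract $C_v$ and $C_w$ in $G_e\cup C_v\cup C_w$. By Menger's theorem, it suffices to show that no single vertex $p$ separates $Z_e$ from the two contracted vertices.

If $p$ is one of the contracted vertices, then the graphs $L_z$ along the straight segment from $z_e$ to the other one avoid it. For any other $p$, choose $\rho\in\{10,20\}$ such that the distance from $z_e$ to the position of $p$ differs from $\rho$ by at least 5. The union of the graphs $L_z$ over the square ring at distance $\rho$ from $z_e$ is connected and avoids $p$.

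There is a path in $G'-p$ from $Z_e$ to $C_v$. Its successive vertices in $B$ have positions at distance at most one. So it reaches a vertex of $B$ on the ring before it leaves $G_e$. The two straight segments from the ring to the segments of $v$ and $w$ are at distance at least 20 from each other. The graphs $L_z$ along at least one of them avoid $p$. This proves the claim.

Shorten the two paths so that only their ends lie on $Z_e\cup C_v\cup C_w$. Partition $Z_e$ into two subpaths, one containing each end. Add one path and its subpath to $C_v$, and the other path and its subpath to $C_w$. Do this for every $e$.

In each enlarged graph $C_v$, choose a spanning tree that contains the subpaths, and switch so that all these trees are positive. The two remaining edges of $Z_e$ join $C_v$ to $C_w$ and have opposite signs. Thus $G$ has a $\Gamma_k^\pm$ minor, a contradiction. □

**Proposition 4.3.** *Fix $g$ and $k$. Tasks in which $G$ has no $\Gamma_k^\pm$ minor and each component of $G\langle B\rangle$ has genus at most $g$ can be solved in polynomial time.*

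*Proof.* We use induction on $g$. Take $j$ from Lemma 4.2 and $\theta$ from Lemma 3.5.

By [21], we can find a tree decomposition of $G\langle B\rangle$ whose adhesion sets are cliques and whose bags induce connected graphs that no clique disconnects. The genus bounds the size of the cliques. By Lemma 2.4, we may therefore assume that $P=G\langle B\rangle$ is such a graph. If $|B|\le\theta$, we enumerate.

Suppose that deleting fewer than $\theta$ vertices from $P$ leaves only components of genus less than $g$. Then we enumerate the values of these variables and use the induction hypothesis. Such a set can be found in polynomial time, since embeddings in a fixed surface can be computed [16]. This case does not arise when $g=0$.

Otherwise, embed $P$ in a surface of genus at most $g$. Cutting along a noncontractible curve leaves surfaces of smaller genus, so the representativity is at least $\theta$. We construct the surface model above and apply Lemma 4.2 and Theorem 3.6. □

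The next step uses the structure theorem of Robertson and Seymour.

**Theorem 4.4** ([20]; algorithm in [10]). *For every $p$ there are $h$ and a polynomial-time algorithm that finds, for any graph with no $K_p$ minor, a tree decomposition of adhesion at most $h$ together with the following representation of each torso. After at most $h$ vertices are deleted, the torso is the union of a graph $G_0$ embedded in a surface of genus at most $h$ and at most $h$ pairwise disjoint graphs, called vortices. Each vortex meets $G_0$ in vertices $u_1,\dots,u_m$ that lie in this order on the boundary of a disc. It has a path decomposition $X_1,\dots,X_m$ with $u_i\in X_i$ and $|X_i|\le h$. The interiors of the discs avoid $G_0$ and each other.*

**Proposition 4.5.** *Fix $p$ and $k$. Tasks with binary variables in which $G$ has no $\Gamma^\pm_k$ minor and the simple graph underlying $G\langle B\rangle$ has no $K_p$ minor can be solved in polynomial time.*

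*Proof.* Apply Theorem 4.4 and Lemma 2.4, and enumerate the values of the deleted vertices. We may then assume that $G\langle B\rangle$ is a spanning subgraph of the union of $G_0$ and the vortices. We will replace the vortex variables by wide variables on $G_0$.

For a vertex $y$ of a vortex, let $I(y)$ be the interval of indices of its bags, and let $r(y)$ be the right end of this interval. Put
$$X_i'=\bigcup_{y\in X_i}X_{r(y)}\supseteq X_i.$$
These sets have at most $h^2$ elements. The indices $i$ with $z\in X'_i$ form the union of the intervals $I(y)$ with $r(y)\in I(z)$, which is again an interval. Let the variable at $u_i$ be wide, with the assignments of $X_i'$ as its values. Large penalties on the pairs $u_iu_{i+1}$ force these assignments to be consistent.

Let $Q$ be a clique of $G\langle B\rangle$ that meets a vortex. We claim that $x_Q$ can be read from the variables of a clique of $G_0$ that contains a wide variable. In each vortex, repeatedly pick the remaining vertex $y\in Q$ with least $r(y)$, and discard the vertices of $Q$ in $X_{r(y)}$. The vertices picked in one vortex have disjoint intervals.

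Let $Q'$ consist of the picked vertices and the vertices of $Q$ outside all vortices. No vortex edge joins two vertices of $Q'$. If $|Q'|\ge2$, then $Q'$ is a clique of $G_0$. Each picked vertex $y$ is then some $u_i$, and $X_{r(y)}\subseteq X_i'$. If $Q'=\{y\}$, then the single variable at $u_{r(y)}$ determines $x_Q$. This proves the claim.

Let $V_1$ be the set of all vortex vertices, and let $F_1$ be $F$ with the variables of $V_1$ fixed at their defaults. In the expansion (1) of $F\langle B\rangle$, the terms that miss $V_1$ sum to $F_1\langle B\setminus V_1\rangle$. The other terms can be listed, since cliques have bounded size. Rewrite them as in the claim, add the consistency penalties, and call the sum $F_2$.

The function $F^*=F_1+F_2$ has the same maximum as $F$. We can evaluate its projection onto $B^*=V(G_0)$.

Let $G_0^+$ be $G_0$ with the edges $u_iu_{i+1}$ drawn in the discs. Let $\Omega$ consist of the wide vertices and their neighbors in $G_0^+$. Form $G^*$ from $G-V_1$ by adding the wide vertices and doubling every edge of $G_0^+[\Omega]$. Then $F^*$ conforms to $G^*$, and the simple graph underlying $G^*\langle B^*\rangle$ is a subgraph of $G_0^+$. By Proposition 4.3, it remains to show that $G^*$ has no $\Gamma^\pm_{kj}$ minor for some bounded $j$.

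Suppose that it has one. Since $G^*-\Omega$ is a subgraph of $G$, each of the $j^2$ blocks of size $k\times k$ in this minor meets $\Omega$. Merging the branch sets of each block gives an $\Omega$-rooted $j$-grid in $G^*$. Intersecting its branch sets with $B^*$ gives one in $G^*\langle B^*\rangle$, and hence in $G_0^+$.

Insert a vertex in each disc and join it to the wide vertices of that disc. Contract the branch sets, and delete all other vertices except the wide and the inserted ones. The resulting graph has genus at most $h$ and contains $\Gamma_j$. Each of its vertices is within distance two of one of at most $h$ inserted vertices. Theorem 3.2 therefore bounds $j$. □

The last ingredient handles large clique minors. An unsigned graph $H$ is an *odd minor* of an unsigned graph $G$ if it is a signed minor when all the edges of both graphs are negative.

**Theorem 4.6** ([5]; see also [23]). *For every $\ell$ there are $h$ and a polynomial-time algorithm that finds, for any graph with no odd $K_\ell$ minor, a tree decomposition of adhesion at most $h$ in which each bag $B$ has one of two properties.*

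1. *The torso of $B$ has no $K_h$ minor.*
2. *There is a set $A\subseteq B$ with $|A|\le h$ such that $B\setminus A$ induces a bipartite graph and shares at most one vertex with each adjacent bag.*

The torsos of the first kind are almost embeddable in [5], which implies the form stated here. For the second kind, we have included the intersection with the parent bag in $A$.

**Theorem 4.7.** *Let $\mathcal C$ be a minor-closed class of signed graphs. The input consists of a graph $G\in\mathcal C$ and a function $f:\{-1,1\}^n\to\mathbb Z$ that conforms to $G$, given by a value oracle and a bound on $|f|$.*

1. *If $\mathcal C$ omits some planar signed graph, then a maximizer of $f$ can be found in polynomial time, and the envelope can be computed at any rational point in polynomial time. This is the concave envelope over the box of every concave-extendable function with vertex values $f$.*
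2. *Otherwise, both problems are NP-hard under Turing reductions, even for explicitly given multilinear quadratic functions.*

*Proof.* For the second statement, take a planar graph with all edges negative, and put $y=(x+\mathbf 1)/2$. The function $\sum_vy_v-\sum_{uv\in E}y_uy_v$ conforms to this graph. Its maximum is the stability number, which is NP-hard to compute on planar graphs [9]. An algorithm for the envelope gives a separation oracle for its hypograph, and so yields the maximum by the ellipsoid method [11].

For the first statement, choose $k\ge2$ such that no graph in $\mathcal C$ has a $\Gamma^\pm_k$ minor. It suffices to compute $\max f$. Fixing the variables one at a time then gives a maximizer. The envelope follows as in Section 2, since scaling by a positive factor and adding linear terms preserve conformity.

Let $G^\circ$ be the unsigned graph obtained from $G$ by subdividing each positive edge once. A path of $G$ is negative exactly when its image in $G^\circ$ has odd length.

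We claim that $G^\circ$ has no odd $K_{2k^2}$ minor. In such a minor, no branch set could consist of a subdivision vertex alone. So each subdivision vertex could be contracted into a neighbor without destroying the minor, and $G$ would have an all-negative $K_{2k^2}$ minor. Pair up its vertices, switch one vertex in each pair, and contract the pairs. This gives $K_{k^2}$ with every edge doubled, which contains $\Gamma_k^\pm$. The claim follows.

Apply Theorem 4.6 to $G^\circ$. Let $\phi$ fix the vertices of $G$ and map each subdivision vertex to one end of its edge. The fibers of $\phi$ are connected, so the sets $\phi(B_t)$ form a tree decomposition of $G$ of adhesion at most $h$. By Lemma 2.4, it suffices to solve tasks $(G',F',\phi(B_t))$ with $G'$ an induced subgraph of $G$.

Suppose that $B_t$ is of the first kind. The nonempty intersections of $B_t$ with the fibers of $\phi$ are connected in the torso. A $\phi(B_t)$-path in $G$ gives an edge of the torso between two of them. So the simple graph underlying $G\langle\phi(B_t)\rangle$ is a minor of the torso, and Proposition 4.5 applies.

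Suppose that $B_t$ is of the second kind. Enumerate the values of the variables in $\phi(A)$, and put $B'=\phi(B_t)\setminus\phi(A)$. We show that $(G-\phi(A))\langle B'\rangle$ is balanced.

Each $u\in B'\setminus B_t$ equals $\phi(s_u)$ for a subdivision vertex $s_u\in B_t\setminus A$. Adding the pendant edges $us_u$ to $G^\circ[B_t\setminus A]$ gives a bipartite graph $D$ that contains $B'$. Each component of $G^\circ-B_t$ has at most one neighbor in $B_t\setminus A$, and so contains at most one vertex of $B'$.

Consider the image in $G^\circ$ of a $B'$-path in $G-\phi(A)$. It avoids $A$. It can therefore meet a component of $G^\circ-B_t$ only in an end segment, which starts at some $u\in B'$ and leaves through $s_u$. Since $s_u$ has degree two and is adjacent to $u$, this segment is $u$ alone. So the image lies in $D$, and the sign of the path is determined by the sides of $D$ that contain its ends. The projection is therefore balanced.

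By Lemma 2.3, the projected function is supermodular after switching. It can be maximized from its oracle in polynomial time [11]. □

We close the section with two applications. The first extends the stable set algorithms of [1, 2, 7, 13]. For instance, graphs without $p$ disjoint odd cycles exclude the planar graph formed by $p$ disjoint triangles as an odd minor.

**Corollary 4.8.** *Let $H$ be a fixed graph. On graphs with no odd $H$ minor, the maximum weight stable set problem can be solved in polynomial time if $H$ is planar, and is NP-hard otherwise.*

*Proof.* Make all edges negative. For nonnegative integer weights $w$, apply Theorem 4.7 to
$$\sum_vw_vy_v-\bigl(1+\max_vw_v\bigr)\sum_{uv\in E}y_uy_v,$$
where $y=(x+\mathbf 1)/2$. If $H$ is not planar, the class contains all planar graphs. □

**Example 4.9.** Let $f(x)=\sum_i g_i(b_i+a_i^Tx)$, where each $g_i$ is convex, and assume that the vertex values are given as in Section 2. The function is convex, so it is concave-extendable. It conforms to the graph that has an edge $uv$ with the sign of $a_{iu}a_{iv}$ whenever this product is nonzero. Example 3.23 in [22] gives the envelope when the coefficients of each variable have a common sign, in which case the graph is balanced.

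Suppose instead that the graph is drawn in the plane and that at most $p$ faces have a negative boundary, where $p$ is fixed. Minor operations do not increase the number of negative faces. So the graph has no minor that is an all-negative planar triangulation with more than $p$ faces, and Theorem 4.7 computes the envelope in polynomial time.

Already for $p=2$, a large grid with two distant negative faces in its interior has large treewidth and many disjoint negative cycles. No bounded number of variables can be fixed so as to make this sign pattern balanced. □

## 5 Conclusion

We asked which sign patterns of mixed differences make the envelope of a concave-extendable function tractable. Among minor-closed classes, and unless P = NP, they are exactly the classes that omit a planar signed graph. The proof uses the envelope formula for supermodular functions locally, one triangle at a time. Outside a few clusters, the disagreement between the local switchings is captured by a bounded number of integer equations.

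Three questions remain. First, we do not know whether the degree of the polynomial can be made independent of the excluded graph. Second, our algorithm reaches the envelope through optimization and does not describe its polyhedral subdivision. An explicit description would be useful even for planar patterns with few negative faces. Third, Step 2 of Proposition 3.3 relies on the free variables being binary, and the classification for larger ordered domains is not settled here.
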